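# Limits of the Covariance Condition for Bounded Discrete Graphical Models: Three Sample-Size Regimes in the Binary Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent guarantees for bounded discrete graphical models assume a lower bound on the covariance matrix and allow the interactions to grow. We study how much such a bound can deliver. Consider $p$ variables with values $\pm1$ on a graph of fixed, sufficiently large maximum degree $d$, with covariance at least $(1-\epsilon)I$. If $\epsilon\le 1/(25d)$, all interactions can be estimated from $O(\log p)$ samples. If $d^{-\gamma}\le\epsilon\le c/\log d$, at least $\exp(p^{1/6})$ samples are necessary for large $p$, and $\exp(O(p))$ suffice. In this range $O(\log p)$ samples still suffice for all but any fixed fraction of the nodes. If $\epsilon\ge C/\log d$, no sample size suffices. Here $\gamma,c,C$ are absolute constants. The middle regime comes from a recursive construction that enforces arbitrarily strong parity constraints with pairwise interactions of bounded degree, while keeping every linear statistic nondegenerate. For every support bound and base measure, we also show that the error rate stated by Meng, Zhang and Li (2026) is unattainable under their assumptions when the interactions grow logarithmically in the sample size.

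## 1 Introduction

In sparse linear regression, a lower bound on the eigenvalues of the design covariance is the usual route to an error rate of $\sqrt{\log p/n}$. Results for discrete graphical models have mostly needed more. Ravikumar et al. (2010) bound the Fisher information from below. Bresler (2015), Vuffray et al. (2016) and Klivans and Meka (2017) bound the interaction strengths, typically through the *width* $\max_j\|\theta_j\|_1$.

Meng, Zhang and Li (2026) analyze their score matching estimator BRIDGE under different conditions. They assume $\mathrm{Cov}(x)\succeq c_0I$, bounded centered intercepts and a separation condition on the population loss, and they let the width grow with the sample size. A covariance condition is appealing because it concerns observable moments. This raises the question of whether it can replace a width condition, perhaps after $c_0$ is taken close to its largest possible value.

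The standard lower bounds do not answer this question. Santhanam and Wainwright (2012) and Tandon et al. (2014) obtain exponential dependence on the interaction strength by hiding an edge between two variables that are almost always equal. The covariance matrices in those examples are nearly singular.

For binary variables the largest possible $c_0$ is $1/4$, so we write $c_0=(1-\epsilon)/4$. For fixed large degree $d$ and $p\to\infty$, we prove the following about estimating every neighborhood to a fixed accuracy.

| Range of $\epsilon$ | Sample size |
|---|---|
| $\epsilon\le1/(25d)$ | $O(\log p)$ |
| $d^{-\gamma}\le\epsilon\le c/\log d$ | between $\exp(p^{1/6})$ and $\exp(O(p))$ |
| $\epsilon\ge C/\log d$ | infinite |

The lower bound in the second row is the main result. It cannot come from disjoint copies of a small graph, because in that range the covariance condition bounds the average width of every connected component. Our example is a large graph in which strong interactions near a root are held in place by many layers of weaker ones. To our knowledge, it is the first superpolynomial sample lower bound at a covariance level at which the sample complexity is finite for all graphs of the given degree. We have not optimized the exponents, and our proof makes the middle range nonempty only for very large $d$.

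Several tools come from earlier work. The passage to the third row is governed by the Grothendieck constant of a graph (Alon et al., 2006), in the geometric form described by Laurent and Varvitsiotis (2011). The limits of an exponential family along faces of its marginal polytope are classical (Barndorff-Nielsen, 1978; Rinaldo et al., 2009). Bounding natural parameters by the distance to the boundary is an idea used by Singh and Vishnoi (2014). Our construction borrows local tests of the Hadamard code (Blum et al., 1993), the simulation of higher-order interactions by pairwise ones (De las Cuevas and Cubitt, 2016), and the use of an ordered phase as a spin (Sly, 2010). What is new is a way to amplify a simulated constraint indefinitely without increasing the degree or losing the covariance bound.

Section 2 introduces the models. Section 3 describes the construction, and Section 4 states the statistical results, including their consequence for BRIDGE. Section 5 lists open questions. All proofs are in the Appendix.

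## 2 Graphical Models with a Nondegenerate Covariance

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\langle A,B\rangle=\sum_{j,k}A_{jk}B_{jk}$. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. A *spin* is a variable with values $\pm1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.2 The Model Class

A bounded discrete graphical model (BDGM) with support bound $R\ge1$ and base measure $\psi$ is a law
$$
q(x)\propto\exp\Big\{\sum_j\alpha_jx_j+\sum_{j<k}\theta_{jk}x_jx_k-\sum_j\psi(x_j)\Big\},\qquad x\in\{0,\dots,R\}^p .
$$
Its graph joins $j$ and $k$ when $\theta_{jk}\ne0$. We write $\theta_j=(\theta_{jk})_{k\neq j}$, and $\beta_j=\alpha_j+\sum_k\theta_{jk}\mathbb Ex_k$ for the centered intercept. The data are $n$ independent draws from $q$.

When $R=1$ we absorb $\psi$ into the intercepts and put $s=2x-1$. This gives the Ising model
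$$
q(s)\propto\exp\Big\{\sum_jh_js_j+\sum_{j<k}J_{jk}s_js_k\Big\},\qquad J=\theta/4 .
$$
For $\epsilon\in(0,1)$, let $\mathcal M(p,d,\epsilon)$ be the class of these binary models with maximum degree at most $d$ and
$$
\mathrm{Cov}(s)\succeq(1-\epsilon)I,\qquad\text{equivalently}\qquad \mathrm{Cov}(x)\succeq\tfrac{1-\epsilon}{4}I. \tag{1}
$$
No bound is placed on $h$ or $J$. A model with $h=0$ is called *zero-field*, and all its centered intercepts vanish.

### 2.3 Grothendieck Constants

For a symmetric matrix $W$ with zero diagonal, put
$$
\mathrm{opt}(W)=\max_{z\in[-1,1]^p}z^\top Wz,\qquad \mathrm{sdp}(W)=\max\{\langle W,X\rangle:X\succeq0,\ X_{jj}\le1\}.
$$
By multilinearity, the first maximum is attained on $\{\pm1\}^p$. The Grothendieck constant $K(G)$ is the largest ratio $\mathrm{sdp}(W)/\mathrm{opt}(W)$ over nonzero $W$ supported on the edges of $G$. We set $K(G)=1$ if $G$ has no edges.

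Let $K_m$ be the constant of the complete graph on $m$ nodes. Let $\bar K_d$ be the supremum of $K(G)$ over graphs of maximum degree at most $d$. Alon et al. (2006) proved that $K(G)$ lies between constant multiples of the logarithms of the clique number and the chromatic number. Hence
$$
c\log(d+1)\le K_{d+1}\le\bar K_d\le C\log(d+1). \tag{2}
$$
The recent preprint arXiv:2612.07169 shows that $K_m=\log m+O(\log\log m)$.

## 3 Parity Constraints Hidden from Linear Statistics

Throughout this section $N=2^r$ exceeds a large absolute constant. A pattern $\xi\in\{\pm1\}^4$ is *even* if $\xi_1\xi_2\xi_3\xi_4=1$, and *odd* otherwise. The coordinates of a uniform even pattern are orthonormal, so a parity constraint leaves no trace in the covariance. Our aim is to enforce such a constraint with pairwise interactions alone.

### 3.1 Hidden Gadgets

A *gadget* is a quadratic form $H(\xi,w)$ in four terminal spins $\xi$ and finitely many internal spins $w$. Additive constants are ignored. Given $\xi$, the law of $w$ is proportional to $e^{H(\xi,w)}$.

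The function $Z(\xi)=\sum_we^{H(\xi,w)}$ is invariant under $\xi\mapsto-\xi$. Therefore $\log Z$ is the sum of a constant, pair terms, and a multiple of $\xi_1\xi_2\xi_3\xi_4$. We always subtract the pair terms from $H$, which does not change the law of $w$ given $\xi$. Then
$$
Z(\xi)\propto\exp(M\xi_1\xi_2\xi_3\xi_4),
$$
and we call $M$ the *strength* of the gadget. It is half the difference between the averages of $\log Z$ over even and odd patterns.

**Definition 1.** A gadget is *$\eta$-hidden* if, for $\xi$ uniform on the even patterns and every vector $a$,
$$
\mathbb E\,\mathrm{Var}(a^\top w\mid\xi)\ \ge\ (1-\eta)\|a\|^2+\sqrt N\max_{\xi'\in\{\pm1\}^4}\big(\mathbb E[a^\top w\mid\xi']\big)^2. \tag{3}
$$

The last term says that no linear function of the internal spins predicts the terminals well. It is what allows gadgets to be nested to any depth.

### 3.2 The Punctured Hadamard Block

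Identify $\{1,2,3,4\}$ with $\mathbb F_2^2$. A *block* consists of spins $z_{ik}$ with $i\in\mathbb F_2^2$ and $k\in\mathbb F_2^r\setminus\{0\}$. These are indexed by the vertices of the cube $\mathbb F_2^{r+2}$ outside one square face.

A *check* is a square face that avoids the removed vertices. It is satisfied if its four spins form an even pattern. Each spin lies in at most $D=\binom{r+2}2=O(\log^2N)$ checks, and there are at most $DN$ checks. Let $V(z)$ be the number of violated checks.

The code $\mathcal C$ consists of the vectors
$$
z_{ik}=\sigma_i(-1)^{t\cdot k},\qquad \sigma\text{ even},\quad t\in\mathbb F_2^r .
$$
Equivalently, its elements are the characters of the cube and their negatives. On $\mathcal C$, the row sum $S_i=\sum_kz_{ik}$ equals $-\sigma_i$ if $t\ne0$ and $(N-1)\sigma_i$ if $t=0$. Thus $\mathrm{sign}(S_i)$ is always well defined but is only weakly correlated with $S_i$. The four signs always form an even pattern.

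We link the block to four terminals through
$$
L(\xi,z)=\sum_{i=1}^4\Big(\xi_iS_i-\frac{S_i^2}N-\frac{N-1}N\Big),\qquad \Phi_M(\xi,z)=\frac M{48}L(\xi,z)-2MV(z).
$$
Let $\mathcal C_\xi$ be the set of codewords that maximize $L(\xi,\cdot)$ over $\mathcal C$. The *ideal law* of $z$ given $\xi$ is the uniform law on $\mathcal C_\xi$.

**Lemma 1.** Let $M>0$.

(a) On $\mathcal C_\xi$, the function $\Phi_M(\xi,\cdot)$ equals $0$ for even $\xi$ and $-M/24$ for odd $\xi$. Off $\mathcal C_\xi$ it is smaller by at least $M/24$.

(b) For even $\xi$, the ideal law has $S_i=\xi_i|S_1|$ and $\mathbb E[z_{ik}\mid\xi]=2\xi_i/N$. If $\xi$ is uniform on the even patterns, the $z_{ik}$ are orthonormal and the spins of each check form a uniform even pattern.

(c) Under the ideal law, $|\mathbb E[a^\top z\mid\xi]|\le4N^{-1/2}\|a\|$ for every $\xi$. For uniform even $\xi$, we have $\mathbb E\,\mathrm{Var}(a^\top z\mid\xi)\ge(1-16/N)\|a\|^2$.

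### 3.3 Amplification at Bounded Degree

The recursion starts from a dense gadget of polynomial size. In it, each block spin is replaced by the phase of a weakly magnetized cluster.

**Lemma 2.** There is an $N^{-1/5}$-hidden gadget with strength at least $N^2$ and at most $N^{202}$ internal spins.

Given a gadget $\mathsf G$ of strength $M$, we form a gadget $\mathsf G^+$ as follows. Take four new terminals $\xi$ and $b=\lfloor N^{1/4}\rfloor$ blocks. For each block $z$, include the term $(M/48)L(\xi,z)$. On each check of each block, place a fresh copy of $\mathsf G$ whose terminals are the four spins of that check. Summing out these copies gives each block a weight proportional to $e^{\Phi_M(\xi,z)}$.

**Lemma 3.** Suppose that $\mathsf G$ is $\eta$-hidden with $N^{-1/5}\le\eta\le1/2$ and has strength $M\ge N^2$. Then $\mathsf G^+$ is $(\eta+e^{-M/50})$-hidden and has strength at least $N^{0.24}M$.

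The strength grows geometrically, while the losses in $\eta$ are summable. The internal spins of $\mathsf G$ gain no new neighbors, so the degree stays bounded under iteration.

## 4 Statistical Limits of the Covariance Condition

We begin with the main lower bound.

**Theorem 1 (An undetectable edge).** There are absolute constants $\gamma>0$ and $d_0$ with the following property. For $d\ge d_0$ and $p\ge p_0(d)$, the class $\mathcal M(p,d,d^{-\gamma})$ contains two zero-field models $q_0,q_1$ such that:

- some pair $(j,k)$ has $\theta_{jk}=0$ under $q_0$ and $\theta_{jk}=4$ under $q_1$;
- $\mathrm{TV}(q_0^{\otimes n},q_1^{\otimes n})\le1/10$ for all $n\le\exp(p^{1/6})$.

Theorem 1 obstructs both estimation and graph selection, for every estimator. The next result gives the complementary upper bounds. Its first part is a routine nodewise estimate. Parts (a) and (b) derive width bounds from the covariance alone.

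**Theorem 2 (Widths controlled by the covariance).** Let $p\ge3$ and $\epsilon\le1/2$. There is an estimator such that, for every model in $\mathcal M(p,d,\epsilon)$, with probability at least $1-1/p$,
$$
\|\hat\theta_j-\theta_j\|_1\le Cd\,e^{\|\theta_j\|_1}\sqrt{\log p/n} \tag{4}
$$
for all $j$ at which the right side is at most $1$. Here $C$ is absolute. Moreover, if the model has graph $G$, the following hold.

(a) If $\epsilon\le1/(25d)$, then $\max_j\|\theta_j\|_1\le4$.

(b) If $\epsilon<1/(K(G)+1)$, then
$$
\frac1p\sum_j\|\theta_j\|_1\le\frac{256\,d}{1-\epsilon(K(G)+1)} .
$$

Beyond the Grothendieck constant, the interactions can diverge on a fixed graph. This holds for every $R$ and $\psi$. Let $v_0$ be the infimum over $u\in\mathbb R$ of $\mathbb E(2x/R-1)^2$ under the univariate law proportional to $e^{ux-\psi(x)}$. This expectation is positive and continuous in $u$, and it tends to $1$ as $|u|\to\infty$. Hence $v_0>0$, and $v_0=1$ when $R=1$.

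**Theorem 3 (Diverging interactions on a fixed graph).** Fix $R$, $\psi$, $m$ and $0<c_0<(v_0-1/K_m)R^2/4$. There are BDGMs $q_M$ on $m$ nodes, with interaction matrices $\theta^0+M\Theta$ and $\Theta\ne0$, such that for all large $M$ and all $t\ge0$,
$$
\mathrm{Cov}_{q_M}(x)\succeq c_0I,\qquad\max_j|\beta_j|\le C,\qquad \mathrm{KL}(q_M\|q_{M+t})\le Ct^2e^{-cM}.
$$
The constants do not depend on $M$ or $t$.

For $\zeta\in(0,1]$, let $n^*$ be the least sample size at which some estimator achieves $\max_j\|\hat\theta_j-\theta_j\|\le\zeta$ with probability at least $2/3$ throughout $\mathcal M(p,d,\epsilon)$.

**Corollary 1 (Three regimes).** Fix $d\ge d_0$, $\epsilon$ and $\zeta$, and let $p$ be large.

1. If $\epsilon\le1/(25d)$, then $n^*=O(\log p)$.
2. If $d^{-\gamma}\le\epsilon<1/(\bar K_d+1)$, then $\exp(p^{1/6})\le n^*\le\exp(O(p))$. For each fixed $\tau>0$, however, $O(\log p)$ samples give accuracy $\zeta$ at all but $\tau p$ nodes.
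3. If $\epsilon>1/K_{d+1}$, then $n^*=\infty$.

By (2), the transition to infinite sample size occurs at $\epsilon\asymp1/\log d$.

The location is sharper when all connected components have at most $m$ nodes. Theorem 2(b), applied to each component, then gives $O(\log p)$ samples for $\epsilon<1/(K_m+1)$. Theorem 3 rules out every sample size for $\epsilon>1/K_m$. For such graphs the transition is at $\epsilon=(1+o(1))/\log m$.

Corollary 1 does not impose the separation condition of Meng, Zhang and Li (2026). Their estimation theorem adds that condition and asserts that $\|\hat\theta_j-\theta_j\|^2\lesssim(\|\theta_j\|_0+1)\log(p\vee n)/n$ with high probability. The separation condition does not restore this rate.

**Corollary 2 (Failure of the stated rate at growing width).** Fix $R$ and $\psi$. There are $\nu>0$, a fixed dimension $p$, a node $j$, and two sequences of BDGMs of width $O(\log n)$ that satisfy the three assumptions of that estimation theorem and have the following property. For every estimator and all large $n$, one of the two models has
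$$
\mathbb P\big(\|\hat\theta_j-\theta_j\|\ge n^{-1/2+\nu}\big)\ge1/3 .
$$

The discrepancy comes from their local convexity lemma, whose proof treats the linear predictor as uniformly bounded. The curvature constant in that lemma depends on the width. Corollary 2 does not contradict their rate at bounded width.

## 5 Conclusions

For binary models of bounded degree, a covariance lower bound controls the average width up to $\epsilon\asymp1/\log d$. It controls the largest width, uniformly in $p$, only when $\epsilon$ is polynomially small in $d$. Between these scales, most of the graph is easy to learn while a few edges require stretched-exponential sample sizes.

Three questions remain open. The first transition lies between $1/(25d)$ and $d^{-\gamma}$, and we do not know its exponent. The exponent of $p$ in $\log n^*$ in the middle regime lies between $1/6$ and $1$. Finally, Theorems 1 and 2 are proved only for $R=1$, and it would be useful to have versions for larger supports.

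---

## Appendix A. Preliminary Results in Section 3

We repeatedly use one consequence of $\mathrm{Var}f=\min_t\mathbb E(f-t)^2$. If two probability measures satisfy $P\ge(1-\delta)Q$, then $\mathrm{Var}_Pf\ge(1-\delta)\mathrm{Var}_Qf$. All constants in Appendices A and B are absolute unless indicated.

### A.1 Proof of Lemma 1

*An expansion fact.* Remove a face with at most four vertices from a cube of large dimension $l$, and color the remaining vertices with two colors. Then the smaller color class $A$ has size at most twice the number of bichromatic edges.

To see this, use the edge-isoperimetric inequality (Harper, 1964): at least $|A|\log_2(2^l/|A|)$ edges leave $A$ in the full cube. At most $\min(|A|,4l)$ of them end in the removed face. Subtract $|A|$ when $|A|\le2^{l-2}$, and subtract $4l\le|A|/2$ otherwise.

*Distance to the code.* Fix a coordinate direction $e$. The edges of the punctured cube in direction $e$ are the vertices of a cube of dimension $r+1$ with a face of size at most four removed. Color each such edge by the product of its two spins. Two adjacent edges have different colors exactly when they span a violated check.

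Hence all but $2V_e$ of these edges share a color $c_e$, where $V_e$ counts the violated checks that use direction $e$. Note that $\sum_eV_e=2V(z)$. Let $\chi$ be the character with $\chi(e)=c_e$. The coloring $z\chi$ has at most $4V(z)$ bichromatic edges. A second application of the expansion fact shows that $z$ differs from the codeword $\chi$ or $-\chi$ in at most $8V(z)$ places.

*Part (a).* The $i$th summand of $L$ equals $(\xi_iS_i-1)(N-1-\xi_iS_i)/N$. On codewords, $\xi_iS_i$ is $1$, $N-1$, $-1$ or $-(N-1)$. The summand is then $0$, $0$, $-2$ or $-2(N-1)$, respectively.

For even $\xi$, the maximum of $L$ over $\mathcal C$ is therefore $0$. It is attained by $\sigma=-\xi$ with any $t\neq0$, and by $\sigma=\xi$ with $t=0$. For odd $\xi$ the maximum is $-2$. It is attained when $t\neq0$ and $\sigma$ differs from $-\xi$ in one place. Every other codeword loses at least $2$ in $L$, and hence at least $M/24$ in $\Phi_M$.

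Flipping one spin changes $L$ by at most $6$. For $z\notin\mathcal C$, the value of $L$ thus exceeds its maximum over $\mathcal C$ by at most $48V(z)$. Such a $z$ loses at least $MV(z)\ge M$ in $\Phi_M$.

*Part (b).* The first two identities follow from the description of $\mathcal C_\xi$ and from $\sum_{t\ne0}(-1)^{t\cdot k}=-1$. The sets $\mathcal C_\xi$ with $\xi$ even partition $\mathcal C$ into parts of equal size. So for uniform even $\xi$, the vector $z$ is a uniform signed character. Its coordinates are orthonormal, and its restriction to a square is a uniform even pattern.

*Part (c).* For odd $\xi$, the index $t$ is uniform on the nonzero vectors and independent of $\sigma$. Together with (b), this gives $|\mathbb E[z_{ik}\mid\xi]|\le2/N$ for every $\xi$. The first bound follows by Cauchy–Schwarz. The second follows from the first and $\mathbb E(a^\top z)^2=\|a\|^2$. ∎

### A.2 Proof of Lemma 2

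*Construction.* Put $M=N^3$, $m=N^{200}$ and $\tau=\tanh(1/N)$. Let $y=(z,(y_C)_C)\in\mathbb R^k$ have one real coordinate for each spin of a block and one for each check $C$. Then $k\le N^2$. Writing $z_{C,1},\dots,z_{C,4}$ for the coordinates in $C$, define
$$
H_0(\xi,y)=\frac M{48}L(\xi,z)-\frac M2\sum_C(z_{C,1}+z_{C,2}+z_{C,3}-z_{C,4}-2y_C)^2 .
$$

Suppose that $y\in\{\pm1\}^k$. A violated check costs at least $2M$. A satisfied check costs nothing if $y_C=(z_{C,1}+z_{C,2}+z_{C,3}-z_{C,4})/2$, and it costs $8M$ otherwise. Call $y$ a *ground state* if $z\in\mathcal C_\xi$ and all these linear identities hold. By Lemma 1(a), the ground states maximize $H_0(\xi,\cdot)$ on $\{\pm1\}^k$, with a gap of at least $M/24$.

The internal spins of the gadget are $w_{cl}$, for $c\le k$ and $l\le m$. Give $(\xi,y,w)$ the weight
$$
\exp\Big\{H_0(\xi,y)+\frac1N\sum_{c,l}y_cw_{cl}-\frac{m\tau}{2N}\|y\|^2\Big\}.
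$$
The quadratic part in $y$ is negative definite. Integrating over $y\in\mathbb R^k$ therefore gives the exponential of a quadratic form in $(\xi,w)$, as in the Hubbard–Stratonovich transformation. This form is our gadget, and it has $km\le N^{202}$ internal spins.

Given $(\xi,y)$, the $w_{cl}$ are independent with means $\tanh(y_c/N)$. Summing over $w$ leaves a weight proportional to
$$
\exp\Big\{H_0(\xi,y)-m\sum_c\phi(y_c)\Big\},\qquad\phi(t)=\frac{\tau t^2}{2N}-\log\cosh\frac tN+\text{const},
$$
where the constant makes $\phi(\pm1)=0$.

*Laplace estimates.* With $\omega(u)=\tanh(u)/u$, we have $\phi'(t)=N^{-2}t\{\omega(1/N)-\omega(t/N)\}$. The function $\omega$ decreases on $[0,\infty)$, and $\omega'(u)\le-cu$ on $[0,2]$. Integrating gives $\phi(t)\ge cN^{-4}(|t|-1)^2$. Also $|\phi''|\le1$ and $|\phi'''|\le1$.

Write $y=\sigma+u$, where now $\sigma=\mathrm{sign}(y)$. The Hessian of $H_0$ in $y$ has norm at most $N^4$, and its gradient at $\sigma$ has norm at most $2N^5$. Hence
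$$
|H_0(\xi,y)-H_0(\xi,\sigma)|\le N^6(\|u\|+\|u\|^2).
$$
For $\|u\|\le N^{-80}$, the log weight is consequently
$$
H_0(\xi,\sigma)-\tfrac12m\phi''(1)\|u\|^2+O(N^{-40}).
$$
The integral of the Gaussian factor over this ball does not depend on $(\xi,\sigma)$. It is at least $e^{-N^3}$, as one sees by restricting to a cube of side $N^{-101}$.

On the rest of the orthant, the log weight is at most $H_0(\xi,\sigma)-N^{195}\|u\|^2$. That region contributes a fraction at most $e^{-N^{34}}$ of the orthant's mass.

It follows that the mass of the orthant is proportional to $e^{H_0(\xi,\sigma)}(1+O(N^{-40}))$. By the symmetry of the Gaussian factor,
$$
\mathbb E[\tanh(y_c/N)\mid\xi,\sigma]=\tau\sigma_c+O(N^{-120}),\qquad \mathbb E[\tanh^2(y_c/N)\mid\xi]\le2N^{-2}. \tag{5}
$$

Given $\xi$, each ground state thus has its ideal probability times $1+O(N^{-40})$. The other sign vectors have total probability at most $2^{k+1}e^{-M/24}\le e^{-N^2}$. Comparing the total masses for even and odd $\xi$ shows that the strength is at least $M/48-k\ge N^2$.

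*The hiding inequality.* Let $f=a^\top w$ and $F=\mathbb E[f\mid\xi,\sigma]$. Since $\|a\|_1\le N^{101}\|a\|$, (5) gives
$$
F=\tau\sum_{c,l}a_{cl}\sigma_c+O(N^{-19})\|a\|.
$$
On ground states, $\sigma$ is a fixed linear function of its block part $z$. So the main term equals $B^\top z$ there, for a vector $B$ that does not depend on $\xi$.

Now apply the law of total variance, (5), Lemma 1(c), and the inequality $\mathrm{Var}(X+Y)\ge\frac12\mathrm{Var}X-\mathrm{Var}Y$. We obtain
$$
\mathbb E\,\mathrm{Var}(f\mid\xi)\ge(1-2N^{-2})\|a\|^2+\mathbb E\,\mathrm{Var}(F\mid\xi)\ge(1-3N^{-2})\|a\|^2+\tfrac13\|B\|^2 .
$$
For every $\xi'$, Lemma 1(c) and the bound $|F|\le N^{101}\|a\|$ off the ground states give
$$
|\mathbb E[f\mid\xi']|\le5N^{-1/2}\|B\|+O(N^{-19})\|a\| .
$$
The last two displays imply (3) with $\eta=N^{-1/5}$. ∎

### A.3 Attaching Gadgets to Checks

The next lemma is used for both Lemma 3 and Theorem 1.

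**Lemma 4.** Let $y$ be a vector of spins carrying $Q$ checks, with each spin in at most $D$ of them. Place a copy of an $\eta$-hidden gadget on each check $C$, with internal spins $w_C$. Let $f=a^\top y+\sum_Ca_C^\top w_C$. There are a vector $\ell$ and a number $g\ge0$, depending only on the gadget and the $a_C$, such that:

1. $\mathbb E[f\mid y]=(a+\ell)^\top y$ whenever all checks are satisfied.
2. $|\mathbb E[f\mid y]-a^\top y|\le\sqrt Q\,g$ for every $y$.
3. If the spins of each check form a uniform even pattern, then $\mathbb E\,\mathrm{Var}(f\mid y)\ge(1-\eta)\sum_C\|a_C\|^2+\sqrt N g^2$.
4. $\|a+\ell\|^2\ge(1-N^{-1/4})\|a\|^2-\frac14\sqrt Ng^2$.

*Proof.* Let $g_C=\mathbb E[a_C^\top w_C\mid y]$, which depends only on the four spins of $C$. Put $g^2=\sum_C\|g_C\|_\infty^2$. Claim 2 is Cauchy–Schwarz. The copies are independent given $y$, so claim 3 is the sum of (3) over the checks.

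Each $g_C$ changes sign when its four arguments do. On the eight even patterns, such functions form a four-dimensional space, and the coordinates are an orthonormal basis of it. Hence $g_C$ agrees there with a linear function whose coefficient vector $\ell_C$ has norm at most $\|g_C\|_\infty$.

Taking $\ell=\sum_C\ell_C$ gives claim 1 and $\|\ell\|^2\le Dg^2$. Claim 4 follows from $\|a+\ell\|^2\ge(1-N^{-1/4})\|a\|^2-N^{1/4}\|\ell\|^2$ and $4D\le N^{1/4}$. ∎

### A.4 Proof of Lemma 3

By Lemma 1(a), the sum $\sum_ze^{\Phi_M(\xi,z)}$ is at least $1$ for even $\xi$ and at most $2^{4N}e^{-M/24}$ for odd $\xi$. The strength of $\mathsf G^+$ is therefore at least $b(M/48-2N)\ge N^{0.24}M$.

Let $y$ collect the spins of all $b$ blocks, and put $\delta=e^{-M/50}$. Given any $\xi$, the probability that some block lies outside $\mathcal C_\xi$ is at most $b2^{4N}e^{-M/24}\le\delta$. On the complementary event, the blocks are independent and have the ideal law.

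Write a linear function $f$ of the internal spins as in Lemma 4. Under the ideal law, apply the law of total variance, Lemma 1(b) and (c), and claims 1 and 3. The true conditional law dominates $1-\delta$ times the ideal one, so
$$
\mathbb E\,\mathrm{Var}(f\mid\xi)\ge(1-\delta)\Big\{(1-\eta)\sum_C\|a_C\|^2+\sqrt Ng^2+\Big(1-\frac{16}N\Big)\|a+\ell\|^2\Big\}.
$$

The block spins and the checks number at most $N^2$ in total. By claim 2, $|\mathbb E[f\mid y]|\le N(\|a\|^2+g^2)^{1/2}$. Lemma 1(c), summed over the blocks, now gives for every $\xi'$
$$
|\mathbb E[f\mid\xi']|\le4\sqrt{b/N}\,\|a+\ell\|+\delta N(\|a\|^2+g^2)^{1/2}.
$$
Multiplying the square of this bound by $\sqrt N$ gives at most
$$
32N^{-1/4}\|a+\ell\|^2+2\delta^2N^{5/2}(\|a\|^2+g^2).
$$
Subtract this from the variance bound and apply claim 4. The coefficient of $g^2$ remains positive, and so
$$
\mathbb E\,\mathrm{Var}(f\mid\xi)-\sqrt N\max_{\xi'}\big(\mathbb E[f\mid\xi']\big)^2\ge(1-\eta-\delta)\sum_C\|a_C\|^2+(1-35N^{-1/4})\|a\|^2 .
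$$
Since $35N^{-1/4}\le\eta$, this is (3) with $\eta+\delta$ in place of $\eta$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Outline of the Proof

We first iterate Lemma 3 to obtain a very strong gadget of bounded degree. We then use it to enforce the checks of a single root block. The root satisfies a quadratic identity involving non-edges, except on an exponentially rare event. Adding this identity to the exponent changes the graph and barely changes the law.

### B.2 Detailed Proof

*Iteration.* Let $N$ be the largest power of two with $N^{203}\le d$. Let $\mathsf G_0$ be the gadget of Lemma 2, and put $\mathsf G_{l+1}=\mathsf G_l^+$. By Lemma 3, $\mathsf G_l$ has strength at least $N^{2+0.24l}$. The losses $e^{-M/50}$ sum to less than $N^{-1/5}$, so every $\mathsf G_l$ is $\eta$-hidden with $\eta=2N^{-1/5}$.

Each step uses at most $4bN$ new spins and $bDN$ copies of the previous gadget. Hence $\mathsf G_l$ has at most $N^{202+1.3l}$ internal spins.

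Every spin of $\mathsf G_0$, and every terminal of any $\mathsf G_l$, has at most $N^{202}+3$ neighbors within that gadget. A block spin has at most $N$ neighbors through $L$ and is a terminal of at most $D$ gadgets. Its degree is at most $N+D(N^{202}+3)<N^{203}$.

*The two models.* Let $M$ be the strength of $\mathsf G_l$. Take four spins $\xi$ and one block $z$, and place a copy of $\mathsf G_l$ on each check. For $B\in\{0,1\}$, let $q_B$ be the zero-field model whose exponent is the sum of these copies and
$$
\frac M{48}L(\xi,z)+B(\xi_1S_2-\xi_2S_1).
$$
Both models have degree at most $d$ and at most $N^{204+1.3l}$ spins. The pair $(\xi_1,z_{2k})$ has $J=B$, and hence $\theta=4B$.

Let $\mathcal E$ be the event that $\xi$ is even and $z\in\mathcal C_\xi$. The added term vanishes on $\mathcal E$ by Lemma 1(b), and its absolute value never exceeds $2N$. So the two models have the same conditional law given $\mathcal E$. By Lemma 1(a),
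$$
q_B(\mathcal E^c)\le2^{4N}e^{2N-M/24}\le e^{-M/50}.
$$
Consequently $\mathrm{TV}(q_0^{\otimes n},q_1^{\otimes n})\le2ne^{-M/50}$.

*The covariance.* Given $\mathcal E$, the pattern $\xi$ is uniform even and $z$ has the ideal law. By Lemma 1(b), $\xi$ and $z$ each have identity covariance, and their cross-covariance has operator norm at most $2N^{-1/2}$. Apply Lemma 4 with $y=(\xi,z)$ to an arbitrary linear function $f$:
$$
\mathrm{Var}(f\mid\mathcal E)\ge(1-\eta)\sum_C\|a_C\|^2+\sqrt Ng^2+(1-2N^{-1/2})\|a+\ell\|^2\ge(1-\eta)\Big(\|a\|^2+\sum_C\|a_C\|^2\Big).
$$
Both models therefore have covariance at least $(1-e^{-M/50})(1-\eta)I\succeq(1-3N^{-1/5})I$. For large $d$, we have $3N^{-1/5}\le d^{-\gamma}$ with $\gamma=1/1100$.

*The dimension.* Choose the largest $l$ with $N^{204+1.3l}\le p$, and add independent fair spins to reach dimension $p$. Then $M\ge c(d)\,p^{0.24/1.3}$. Since $0.24/1.3>1/6$, the total variation bound is at most $1/10$ when $n\le\exp(p^{1/6})$ and $p$ is large. ∎

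## Appendix C. Proof of Theorem 2

Write $\mu_j=\mathbb Es_j$ and $u=h_j+J_j^\top s_{-j}$, so that $\mathbb E[s_j\mid s_{-j}]=\tanh u$. By (1), the matrix $P=\mathrm{Cov}(s)-(1-\epsilon)I$ is positive semidefinite. Its diagonal entries are $\epsilon-\mu_j^2$, so $|\mu_j|\le\sqrt\epsilon$.

Put $u_0=\operatorname{artanh}\mu_j$, so that $|u_0|\le1$. Since $\mu_j=\mathbb E\tanh u$, the number $u_0$ lies between the extreme values of $u$. Therefore
$$
|u-u_0|\le2\|J_j\|_1. \tag{6}
$$

### C.1 The Nodewise Estimator

Let $\bar s=(1,s_{-j})$ and $\lambda=6\sqrt{\log p/n}$, and let $\hat{\mathbb E}$ denote the sample average. Choose any $\hat\vartheta=(\hat h_j,\hat J_j)$ with $\|\hat J_j\|_0\le d$ and
$$
\big\|\hat{\mathbb E}[(s_j-\tanh\hat\vartheta^\top\bar s)\,\bar s]\big\|_\infty\le\lambda,
$$
or $\hat\vartheta=0$ if there is none. Set $\hat\theta_j=4\hat J_j$.

By Hoeffding's inequality and a union bound, two statements hold with probability at least $1-4p^{-5/2}\ge1-1/p$. The true parameter $\vartheta$ is feasible at every node, and all first and second sample moments are within $\lambda$ of their means. We work on this event.

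Let $\Delta=\hat\vartheta-\vartheta$ and $\varrho^2=\mathbb E(\Delta^\top\bar s)^2$. The interaction part of $\Delta$ has at most $2d$ nonzero entries, so by (1) its $\ell_1$ norm is at most $2\sqrt d\varrho$. The intercept part is at most $\varrho+2\sqrt d\varrho$ in absolute value. Hence $\varrho^2\ge c_1\|\Delta\|_1^2$ with $c_1=1/(25d)$.

By (6), $\tanh'\ge\kappa:=e^{-4-\|\theta_j\|_1}$ within distance one of $u$. By monotonicity,
$$
t\{\tanh(u+t)-\tanh u\}\ge\kappa t^2/\max(1,|t|).
$$
Suppose that $16\lambda\le\kappa c_1$. Then $\hat{\mathbb E}(\Delta^\top\bar s)^2\ge c_1\|\Delta\|_1^2/2$. Subtracting the two estimating equations and taking the inner product with $\Delta$ gives
$$
\frac{\kappa c_1\|\Delta\|_1^2}{2\max(1,\|\Delta\|_1)}\le2\lambda\|\Delta\|_1 .
$$
This excludes $\|\Delta\|_1>1$, and it then yields $\|\hat\theta_j-\theta_j\|_1\le16\lambda/(\kappa c_1)$. This is (4), and our supposition is exactly that its right side is at most $1$.

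### C.2 Part (a)

Let $w=\|J_j\|_1>0$. By (1), $\mathrm{Var}(u)\ge(1-\epsilon)w^2/d$. Cauchy–Schwarz for the form $P$ gives $\mathrm{Cov}(s_j,u)\le\sqrt{\epsilon\,\mathrm{Var}(u)}$.

The addition formula for $\tanh$ gives $|\tanh(u_0+t)-\mu_j|\ge(1-|\mu_j|)|t|/(1+|t|)$. With (6) and $|\mu_j|\le1/5$,
$$
\mathrm{Cov}(s_j,u)=\mathbb E[(\tanh u-\mu_j)(u-u_0)]\ge\frac45\cdot\frac{\mathrm{Var}(u)}{1+2w}.
$$
Combining these bounds with $\epsilon\le1/(25d)$ yields $3.9\,w\le1+2w$. Hence $w\le1$ and $\|\theta_j\|_1\le4$.

### C.3 Part (b)

Let $H(s)=h^\top s+\sum_{j<k}J_{jk}s_js_k$. The log-partition function is at least $\max H$, and it equals $\mathbb EH$ plus the entropy. Thus $\max H\le\mathbb EH+p\log2$. By multilinearity, the maximum may be taken over $[-1,1]^p$.

Put $\rho_j=1-|\mu_j|\ge1/4$ and $W_{jk}=J_{jk}\rho_j\rho_k/2$. For $z\in[-1,1]^p$, average $H$ over the two points $(\mu_j\pm\rho_jz_j)_j$. This gives $\max H\ge H(\mu)+\mathrm{opt}(W)$.

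On the other hand, $\mathbb EH=H(\mu)+\langle W,X\rangle$, where $X_{jk}=P_{jk}/(\rho_j\rho_k)$. The matrix $X$ is positive semidefinite, and
$$
X_{jj}=\frac{\epsilon-\mu_j^2}{(1-|\mu_j|)^2}\le\frac{\epsilon}{1-\epsilon}.
$$
The last inequality is equivalent to $(|\mu_j|-\epsilon)^2\ge0$. Therefore
$$
\mathrm{opt}(W)\le\frac{\epsilon K(G)}{1-\epsilon}\mathrm{opt}(W)+p\log2,\qquad\text{so}\qquad\mathrm{opt}(W)\le\frac p{1-\epsilon(K(G)+1)} .
$$

For any matching in $G$, choose signs that agree with $W$ on its edges and are otherwise independent and fair. This shows that $\mathrm{opt}(W)$ is at least twice the total absolute weight of the matching. The edges of $G$ split into at most $2d$ matchings, so $\sum_{j,k}|W_{jk}|\le2d\,\mathrm{opt}(W)$. Finally, $|\theta_{jk}|\le128|W_{jk}|$, which proves (b). ∎

## Appendix D. Proofs of Theorem 3 and the Corollaries

### D.1 Proof of Theorem 3

Put $s=2x/R-1$ and $T(s)=((s_j)_j,(s_js_k)_{j<k})$. Let $\mathcal P$ be the convex hull of the values of $T$. By multilinearity, $\mathcal P$ is also the convex hull of $T(\{\pm1\}^m)$.

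*A boundary point.* Choose $W\neq0$ and a feasible $X$ with $\langle W,X\rangle=K_m\,\mathrm{opt}(W)$. Let $\Gamma$ be the off-diagonal part of $X/K_m$. Then $\Gamma\succeq-I/K_m$.

Every zero-diagonal $W'$ satisfies $\langle W',\Gamma\rangle\le\mathrm{opt}(W')$. By separation, $\Gamma$ consists of the off-diagonal second moments of a law on $\{\pm1\}^m$, which we may take symmetric. Thus $(0,\Gamma)\in\mathcal P$. Equality holds at $W'=W$, so this point lies in the relative interior of a proper face $F$.

The map $s\mapsto-s$ preserves $\mathcal P$ and fixes $(0,\Gamma)$, so it preserves $F$. Average a functional exposing $F$ with its mirror image. This gives a nonzero matrix $A$ with zero diagonal such that $s^\top As$ is maximal exactly on $\Omega_F=\{s:T(s)\in F\}$.

*The family.* On a finite set with positive weights, every point in the relative interior of the convex hull of a statistic is its mean under some exponential tilt (Barndorff-Nielsen, 1978). Hence there are $h$ and a zero-diagonal $A^0$ such that the law
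$$
q_\infty\propto\exp\Big\{h^\top s+s^\top A^0s-\sum_j\psi(x_j)\Big\}\mathbf 1\{s\in\Omega_F\}
$$
has $\mathbb ET=(0,\Gamma)$. Define $q_M$ by dropping the indicator and replacing $A^0$ with $A^0+MA$. This is a BDGM with $\Theta=8A/R^2$. Its conditional law on $\Omega_F$ is $q_\infty$, and $q_M(\Omega_F^c)\le Ce^{-cM}$.

Conditioning on $x_{-j}$ shows that $\mathbb Es_j^2\ge v_0$ under every $q_M$. So $\mathrm{Cov}_{q_M}(s)$ converges to a matrix that dominates $(v_0-1/K_m)I$. This proves the covariance claim.

Next, $\beta_j=(2/R)\{h_j+2\sum_k(A^0+MA)_{jk}\mathbb Es_k\}$. This is bounded because $|\mathbb Es_k|\le Ce^{-cM}$.

Finally, the second derivative of the log-partition function in $M$ is $\mathrm{Var}_{q_M}(s^\top As)\le Ce^{-cM}$. Taylor's theorem gives the Kullback–Leibler bound. ∎

### D.2 Proof of Corollary 1

Part 1 follows from (4) and Theorem 2(a).

For the lower bound in part 2, an estimator of accuracy $\zeta\le1$ would distinguish the two models of Theorem 1 with probability $2/3$. This requires total variation at least $1/3$. For the upper bounds, Theorem 2(b) gives $\sum_j\|\theta_j\|_1\le C(d,\epsilon)p$. Thus every width is $O(p)$, and all but $\tau p$ widths are at most $C(d,\epsilon)/\tau$. Now apply (4).

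For part 3, use Theorem 3 with $R=1$, $m=d+1$ and $c_0=(1-\epsilon)/4$, and pad with independent fair spins. Fix $t$ with $t\max_j\|\Theta_j\|>2$. For any $n$, the laws $q_M^{\otimes n}$ and $q_{M+t}^{\otimes n}$ become indistinguishable as $M\to\infty$. ∎

### D.3 Proof of Corollary 2

By (2), we can fix $p=m$ with $1/K_m<v_0$ and apply Theorem 3. Let $c$ be the constant in its Kullback–Leibler bound. Take $M=\kappa\log n$ and $t=c'n^{-1/2+c\kappa/2}$, where $\kappa,c'>0$ are small.

Then $t\le1$ and $n\,\mathrm{KL}(q_M\|q_{M+t})\le1/8$. By Pinsker's inequality, the two sample laws are within total variation $1/4$. Fix $j$ with $\Theta_j\ne0$. Under one of the two models, any estimator errs by at least $t\|\Theta_j\|/2$ with probability at least $3/8$. This gives the claimed bound with $\nu=c\kappa/4$.

It remains to verify the assumptions. Let $u$ be the linear predictor at a node and $u^*$ its true value. The nodewise population loss of BRIDGE is
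$$
\mathcal R_j=\mathbb E\sum_\pm\{\varphi(u-c_\pm)-\varphi(u^*-c_\pm)\}^2,\qquad\varphi(y)=(1+e^y)^{-1}.
$$
Here $c_\pm$ are the increments of $\psi$ on either side of $x_j$. A term is omitted when $x_j\pm1$ leaves the support.

*Regularity.* The model is identifiable, and Theorem 3 gives the covariance and intercept bounds. Since $p$ is fixed, the third derivatives of $\mathcal R_j$ are bounded uniformly in $n$. Its Hessian is therefore equicontinuous.

*Sparsity.* The required condition is $(\max\{\|\theta_j\|_0,1\}+\|\theta_j\|_1)\sqrt{\log(p\vee n)/n}\to0$. It holds because $p$ is fixed and the width is $O(\log n)$.

*Separation.* The loss at other local minima and at infinity must be much larger than $(\|\theta_j\|_1+\log n)\sqrt{\log(p\vee n)/n}$. The derivative of $\mathcal R_j$ along a ray leaving the truth is a positive multiple of
$$
\mathbb E\sum_\pm\{\varphi(u-c_\pm)-\varphi(u^*-c_\pm)\}\,\varphi'(u-c_\pm)\,(u-u^*)>0 .
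$$
So there are no other local minima.

When the parameter tends to infinity, $\max_{x_{-j}}|u|$ tends to infinity. Every configuration has probability at least $e^{-CM}$, and $\varphi(u^*-c_+)$ is at least $e^{-CM}$ away from $0$ and $1$. The term with $x_j=0$ at a maximizing $x_{-j}$ therefore gives a gap at infinity of at least $e^{-3CM}=n^{-3C\kappa}$. This suffices once $3C\kappa<1/2$. ∎
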